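\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cd}{\mathbb{C}^{d}}
\newcommand{\Hd}{\mathbb{H}_{d}}
\newcommand{\Hp}{\overline{\mathbb{H}}_{d}^{+}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\law}{\overset{\mathcal{L}}{=}}

\begin{document}

\title{\textbf{Random square roots and covariation representations for matrix subordinators with rank one jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
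It is known from work of Dom\'{\i}nguez-Molina, P\'{e}rez-Abreu and Rocha-Arteaga that a L\'{e}vy process of nonnegative definite $d\times d$ matrices with rank one jumps is, on an extension of the probability space, the quadratic variation of a L\'{e}vy process in $\Cd$. We give a short proof. Each jump is replaced by a random square root, and these roots can be summed without compensation. We also prove their sample path approximation for the matrix models of the Bercovici-Pata bijection, after a necessary correction to the law of the approximating jumps. One limit of characteristic exponents replaces the analysis of L\'{e}vy triplets, and the coupling theorem behind the approximation is proved directly.
\end{abstract}

\section{Introduction}

Matrix valued L\'{e}vy processes with jumps of rank one arise in two settings. In multivariate stochastic volatility they occur as quadratic variations of vector L\'{e}vy processes and drive models with nonnegative definite values; see \cite{BNS} and \cite{St}. In free probability they are attached to the random matrices by which Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} realized the bijection of Bercovici and Pata \cite{BP} between classical and free infinitely divisible laws. These matrices are known as the BGCD ensembles. A dynamical form of the bijection was later studied in \cite{PPR}.

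The two settings were connected by Dom\'{\i}nguez-Molina, P\'{e}rez-Abreu and Rocha-Arteaga \cite{DPR}, whose results we quote with the numbering of the arXiv version. Their Theorem 8 says that every subordinator of nonnegative definite matrices with rank one jumps is the quadratic variation of a $\Cd$-valued L\'{e}vy process. The case $d=1$ is due to Stelzer \cite[Lemma 6.5]{St}. The proof in \cite{DPR} selects a square root of each rank one matrix, transports the Poisson measure of jumps by this selection, checks that the new intensity is a L\'{e}vy measure, and forms compensated integrals. Their Theorem 12 approximates the paths of a general BGCD process by covariation processes. Its proof verifies convergence of L\'{e}vy triplets, by means of a polar decomposition and a fourth moment formula on the sphere, and then invokes a coupling theorem of Skorokhod.

The aim of this note is to give simpler proofs of both results. In Section 4 we keep from \cite{DPR} the plan of producing the drift from a Brownian motion and the jumps from square roots, but we take the roots at random. They are then centered and, given the subordinator, independent, and their variances are the traces of its jumps. Doob's inequality sums them. No selection, L\'{e}vy measure or compensated integral enters the construction. The decomposition in the bounded variation case \cite[Theorem 9]{DPR} follows at once, with a stronger independence property.

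In Section 5 we obtain the approximation from the limit $n(\ee^{z/n}-1)\rightarrow z$. This is the classical compound Poisson argument \cite[Corollary 8.8]{Sato}, and a similar limit is taken, for other approximating matrices, in the proof of \cite[Theorem 3.1]{BG}. The computation shows that \cite[Theorem 12]{DPR} is false as stated, because a factor $d$ is missing and the drift is counted twice. We correct one hypothesis. The resulting theorem applies to every infinitely divisible law and every $d$, and contains every case in which the original statement is true; see Remark \ref{correction}.

Section 2 lists the standard facts that we use and gives a direct proof of the coupling theorem. That theorem is needed only in Section 5, and a reader willing to quote it, as is done in \cite{DPR}, may skip its proof. Section 3 recalls the BGCD ensembles.

\section{Preliminaries on covariations and Hermitian L\'{e}vy processes}

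We write $\Hd$ for the real Euclidean space of $d\times d$ Hermitian matrices, with scalar product $\tr(VW)$ and norm $\Vert\cdot\Vert$, and $\Hp$ for its cone of nonnegative definite matrices. Vectors in $\Cd$ are columns. L\'{e}vy processes start at zero and have c\`{a}dl\`{a}g paths. Throughout, the probability space may be extended to carry independent auxiliary variables, as is implicit in \cite{DPR}.

\paragraph{Covariation}

For semimartingales $X,Y$ in $\Cd$ starting at zero, $[X,Y^{\ast}]$ is the matrix process with entries $[X_{i},\overline{Y}_{j}]$, and $[X]=[X,X^{\ast}]$. It is the limit in probability of sums of products of increments along partitions with mesh tending to zero; see \cite[Section II.6]{Pr}. The standard Brownian motion $B$ in $\Cd$ is normalized by $[B](t)=t\mathrm{I}_{d}$. If $A,C$ are constant matrices, and $X-AB$ and $Y-CB$ are step processes, then
\begin{equation}
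[X,Y^{\ast}](t)=tAC^{\ast}+\sum_{s\leq t}\Delta X(s)\Delta Y(s)^{\ast}. \label{cov}
\end{equation}
A square integrable martingale starting at zero satisfies $\E\tr[X](t)=\E|X(t)|^{2}$. By the Cauchy-Schwarz inequality, for such martingales in a common filtration,
\begin{equation}
X_{n}(t)\rightarrow X(t)\text{ in }L^{2}\quad\Longrightarrow\quad[X_{n}](t)\rightarrow[X](t)\text{ in }L^{1}. \label{cont}
\end{equation}

\paragraph{Hermitian L\'{e}vy processes}

The exponent $\Phi$ of a L\'{e}vy process $L$ in $\Hd$ is defined by $\E\ee^{\ii\tr(\Theta L(t))}=\ee^{t\Phi(\Theta)}$ for $\Theta\in\Hd$ and $t\geq0$. We use the following facts from \cite[Sections 19 and 21]{Sato}. The jumps of $L$ in a Borel set bounded away from zero form a compound Poisson process, independent of the rest of $L$. If $L$ has bounded variation, then
\begin{equation}
L(t)=t\Psi+\sum_{s\leq t}\Delta L(s) \label{bv}
\end{equation}
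with a constant $\Psi\in\Hd$, and the sums of the jumps in disjoint Borel sets are independent L\'{e}vy processes.

A L\'{e}vy process in $\Hp$ is called a matrix subordinator. Its paths increase in the order of the cone, and they have bounded variation since $\Vert V\Vert\leq\tr V$ on $\Hp$. Every finite sum of its jumps up to time $t$ is at most $L(t)$, so $\Psi\in\Hp$ in (\ref{bv}).

\paragraph{Coupling of L\'{e}vy processes}

Proposition \ref{coupling} below is a form of Skorokhod's theorem; see \cite{Sk} and \cite[Theorem 15.17]{Ka}. To prove it we replace a L\'{e}vy process by a step process whose jump times have a law that does not depend on the process. The bound on two oscillations in one interval is a classical device. Coupling of increments on a grid is also familiar; see \cite{FGI} for Brownian limits.

\begin{lemma}
\label{step}Let $L$ be a L\'{e}vy process in $\Hd$ with exponent $\Phi$, and let $K=\E|\Phi(G)|$, where $G$ is standard Gaussian in $\Hd$. Divide $(0,T]$ into $m$ intervals $I_{j}=((j-1)h,jh]$, and let $\xi_{j}$ be the increment of $L$ over $I_{j}$. For each $\varepsilon>0$ there is a random vector $\tau$, uniform on $I_{1}\times\cdots\times I_{m}$ and independent of $\xi=(\xi_{1},\ldots,\xi_{m})$, such that $S(t)=\sum_{j}\xi_{j}1_{\{\tau_{j}\leq t\}}$ satisfies
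\begin{equation}
\Pr\Big(\sup_{t\leq T}\Vert L(t)-S(t)\Vert>8\varepsilon\Big)\leq\frac{1}{m}\left(\frac{KT}{1-\ee^{-\varepsilon^{2}/2}}\right)^{2}. \label{stepbound}
\end{equation}
\end{lemma}

\begin{proof}
Call a jump large if its norm exceeds $2\varepsilon$. Independently for each $j$, choose $\tau_{j}$ uniformly among the times of the large jumps in $I_{j}$, or uniformly in $I_{j}$ if there are none. Condition on the number and successive values of the large jumps in each interval, and on $L$ with its large jumps removed. This fixes $\xi$, while the times of the large jumps are the order statistics of independent uniform samples from the intervals. So $\tau$ is uniform and independent of $\xi$.

Since $S=L$ at the grid points, it suffices to bound the probability of an error above $8\varepsilon$ on $[0,h]$ and multiply by $m$. Put
\[
\sigma=\inf\{t:\Vert L(t)\Vert>\varepsilon\},\qquad\sigma^{\prime}=\inf\{t>\sigma:\Vert L(t)-L(\sigma)\Vert>\varepsilon\},
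\]
and suppose that $\sigma^{\prime}>h$. A large jump in $(0,h]$ can then occur only at $\sigma$. If there is one, $\tau_{1}=\sigma$ and $\Vert L-S\Vert\leq2\varepsilon$ on $[0,h]$. If there is none, $\Vert L\Vert\leq4\varepsilon$ and hence $\Vert L-S\Vert\leq8\varepsilon$ on $[0,h]$. By the strong Markov property, the remaining event has probability $\Pr(\sigma^{\prime}\leq h)\leq\Pr(\sigma\leq h)^{2}$.

With $Z(t)=\ee^{\ii\tr(\Theta L(t))}$, the process $Z(t)-\Phi(\Theta)\int_{0}^{t}Z(s)\mathrm{d}s$ is a martingale, so $|1-\E Z(\sigma\wedge h)|\leq h|\Phi(\Theta)|$. Integrating in $\Theta$ against the law of $G$ gives
\[
(1-\ee^{-\varepsilon^{2}/2})\Pr(\sigma\leq h)\leq\E\big(1-\ee^{-\Vert L(\sigma\wedge h)\Vert^{2}/2}\big)\leq Kh,
\]
and (\ref{stepbound}) follows since $h=T/m$.
\end{proof}

We need two general facts on random elements of Polish spaces \cite[Theorems 4.30 and 6.10]{Ka}. If $\zeta\law\zeta^{\prime}$, any pair $(\zeta^{\prime},\chi^{\prime})$ has a copy $(\zeta,\chi)$ in which $\chi$ is a function of $\zeta$ and an independent uniform variable (transfer). If $\xi^{n}\rightarrow\xi$ in law, there are copies of the $\xi^{n}$, functions of $\xi$ and an independent uniform variable, that converge to $\xi$ almost surely. The second fact is used only in finite dimension.

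\begin{proposition}
\label{coupling}Let $L^{n},L$ be L\'{e}vy processes in $\Hd$ with exponents $\Phi_{n},\Phi$. Assume that $\Phi_{n}\rightarrow\Phi$ pointwise and that $\sup_{n}|\Phi_{n}(\Theta)|\leq c(1+\Vert\Theta\Vert^{2})$ for some constant $c$. Then there are processes $\widetilde{L}^{n}\law L^{n}$ such that $\sup_{s\leq t}\Vert\widetilde{L}^{n}(s)-L(s)\Vert\rightarrow0$ in probability for every $t\geq0$.
\end{proposition}

\begin{proof}
Fix an integer $k\geq1$ and take $T=k$, $\varepsilon=1/k$. The constants $K$ of our processes are bounded, so a single $m$ makes the right side of (\ref{stepbound}) at most $1/k$ for all of them. Let $(\xi,\tau)$ and $(\xi^{n},\tau^{n})$ be given by Lemma \ref{step}. Since $\xi^{n}\rightarrow\xi$ in law, there are copies $\widetilde{\xi}^{n}$ of $\xi^{n}$, independent of $\tau$, that converge to $\xi$ almost surely. Then $(\widetilde{\xi}^{n},\tau)\law(\xi^{n},\tau^{n})$, and transfer gives
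\[
(\widetilde{\xi}^{n},\tau,\widetilde{L}^{n})\law(\xi^{n},\tau^{n},L^{n}).
\]
The step processes of $\widetilde{L}^{n}$ and $L$ use the same times $\tau_{j}$, so they differ by at most $\sum_{j}\Vert\widetilde{\xi}_{j}^{n}-\xi_{j}\Vert$, which tends to zero. Hence there is $n_{k}$ such that
\[
\Pr\Big(\sup_{t\leq k}\Vert\widetilde{L}^{n}(t)-L(t)\Vert>17/k\Big)\leq3/k,\qquad n\geq n_{k}.
\]
Take the $n_{k}$ strictly increasing and use the $k$th construction for $n_{k}\leq n<n_{k+1}$.
\end{proof}

\section{The BGCD ensembles}

Let $\mu$ be an infinitely divisible law on $\mathbb{R}$ with triplet $(a^{2},\psi,\nu)$. Its Fourier transform is $\ee^{\eta}$, where
\begin{equation}
\eta(x)=\ii\psi x-\frac{a^{2}x^{2}}{2}+\int_{\mathbb{R}}\left(\ee^{\ii rx}-1-\frac{\ii rx}{1+r^{2}}\right)\nu(\mathrm{d}r). \label{lk}
\end{equation}
In particular $\operatorname{Re}\eta\leq0$ and $|\eta(x)|\leq c(1+x^{2})$ for some $c$. The BGCD process of $\mu$ is the L\'{e}vy process $M_{d}$ in $\Hd$ with exponent
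\begin{equation}
\Phi(\Theta)=d\,\E\,\eta(u^{\ast}\Theta u), \label{bgcd}
\end{equation}
where $u$ is uniform on the unit sphere of $\Cd$. The matrices $M_{d}(1)$, $d\geq1$, form the BGCD ensemble; see \cite[formula (5)]{BG}. Only this description of their law is taken from \cite{BG}.

Note that $u^{\ast}\Theta u=\tr(\Theta uu^{\ast})$ and $d\,\E(u^{\ast}\Theta u)=\tr\Theta$. Substituting (\ref{lk}) in (\ref{bgcd}) shows that the L\'{e}vy measure of $M_{d}$ is carried by the matrices $ruu^{\ast}$, so its jumps have rank one. Taking $\Theta=x\mathrm{I}_{d}$ shows that $\tr M_{d}(1)$ has law $\mu^{\ast d}$. In particular the law of $M_{d}$ determines $\mu$.

\section{Processes of bounded variation}

If $V\in\Hp$ has rank one, the solutions of $xx^{\ast}=V$ form a circle. A random point of this circle is given by
\begin{equation}
x=\frac{Vg}{\sqrt{g^{\ast}Vg}},\qquad g\text{ standard Gaussian in }\Cd. \label{root}
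\end{equation}
Indeed, if $V=vv^{\ast}$, then $v^{\ast}g\neq0$ almost surely and $x=v\,(v^{\ast}g)/|v^{\ast}g|$. Thus $xx^{\ast}=V$ and $|x|^{2}=\tr V$. Moreover $\E x=0$, because $x$ is odd in $g$. These three identities lead to \cite[Theorem 8]{DPR}.

\begin{theorem}
\label{sub}Let $L$ be a L\'{e}vy process in $\Hp$ whose jumps almost surely have rank one. On an extension of the probability space there is a L\'{e}vy process $X$ in $\Cd$ such that, almost surely, $[X](t)=L(t)$ for all $t\geq0$.
\end{theorem}

\begin{proof}
Write $L$ as in (\ref{bv}), enumerate its jump times $s_{j}$ measurably in $L$, and put $V_{j}=\Delta L(s_{j})$. Take a standard Brownian motion $B$ and standard Gaussian vectors $g_{j}$, independent of each other and of $L$. Define $x_{j}$ from $V_{j}$ and $g_{j}$ by (\ref{root}), and let
\[
X_{n}(t)=\Psi^{1/2}B(t)+\sum_{s_{j}\leq t,\ \tr V_{j}>1/n}x_{j}.
\]
This is a Brownian motion plus an independent compound Poisson process, hence a L\'{e}vy process. By (\ref{cov}) and (\ref{bv}),
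\[
[X_{n}](t)=t\Psi+\sum_{s_{j}\leq t,\ \tr V_{j}>1/n}V_{j}\longrightarrow L(t).
\]
Given $L$, the times $s_{j}$ are fixed and the $x_{j}$ are independent and centered. The $X_{n}$ are then square integrable martingales in the filtration that they generate together, and Doob's inequality gives, for $m\geq n$,
\begin{equation}
\E\Big(\sup_{s\leq t}|X_{m}(s)-X_{n}(s)|^{2}\,\Big|\,L\Big)\leq4\tr\big(L(t)-[X_{n}](t)\big)\underset{n\rightarrow\infty}{\longrightarrow}0. \label{doob}
\end{equation}
So $X_{n}$ converges in probability, uniformly on bounded intervals, to a c\`{a}dl\`{a}g process $X$. The limit inherits stationary independent increments, so it is a L\'{e}vy process. Given $L$, the convergence holds in $L^{2}$ by (\ref{doob}), and (\ref{cont}) yields $[X](t)=\lim_{n}[X_{n}](t)=L(t)$. Conditioning on $L$ does not alter the quadratic variation, which is a limit in probability of sums of products of increments. By right continuity the identity holds for all $t$ simultaneously.
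\end{proof}

Separating positive and negative jumps gives \cite[Theorem 9]{DPR}. There $[X]$ and $[Y]$ are independent; here $X$ and $Y$ themselves are.

\begin{theorem}
\label{bdv}Let $L$ be a L\'{e}vy process in $\Hd$ of bounded variation whose jumps almost surely have rank one. On an extension of the probability space there are independent L\'{e}vy processes $X,Y$ in $\Cd$ such that $L=[X]-[Y]$.
\end{theorem}

\begin{proof}
Let $V^{\pm}$ denote the positive and negative parts of $V\in\Hd$. By (\ref{bv}), $L=L_{+}-L_{-}$ with $L_{\pm}(t)=t\Psi^{\pm}+\sum_{s\leq t}(\Delta L(s))^{\pm}$. A Hermitian matrix of rank one lies in exactly one of $\Hp$ and $-\Hp$. So $L_{+}$ and $L_{-}$ are built from jumps in disjoint sets, and are independent subordinators with rank one jumps. Apply Theorem \ref{sub} to each, with independent auxiliary variables.
\end{proof}

For BGCD processes we recover the two representations in \cite[Corollary 10]{DPR}.

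\begin{corollary}
\label{cor}Let $M_{d}$ be the BGCD process of $\mu$.

a) If $\mu$ is concentrated on $[0,\infty)$, then $M_{d}=[X]$ for a L\'{e}vy process $X$ in $\Cd$.

b) If $M_{d}$ has bounded variation, then $M_{d}=[X]-[Y]$ for independent L\'{e}vy processes $X,Y$ in $\Cd$.
\end{corollary}

\begin{proof}
The jumps have rank one by Section 3. In case (a), $\eta(x)=\ii\psi_{0}x+\int_{0}^{\infty}(\ee^{\ii rx}-1)\nu(\mathrm{d}r)$ with $\psi_{0}\geq0$ and $\int_{0}^{\infty}(1\wedge r)\nu(\mathrm{d}r)<\infty$. Then (\ref{bgcd}) is the exponent of a matrix subordinator with drift $\psi_{0}\mathrm{I}_{d}$. Apply Theorems \ref{sub} and \ref{bdv}.
\end{proof}

\section{Approximation by covariation processes}

A covariation has bounded variation, so a general BGCD process can only be approximated by covariations. The next result is \cite[Theorem 12]{DPR} with hypothesis (i) corrected. The number $\psi$ may be the one in the triplet of $\mu$, as it is there, but any real number will do.

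\begin{theorem}
\label{general}Let $\mu$ be an infinitely divisible law on $\mathbb{R}$, let $d\geq1$ and $\psi\in\mathbb{R}$, and let $M_{d}$ be the BGCD process of $\mu$. For each $n\geq1$ take the following independent objects:

i) i.i.d. random variables $(\beta_{j}^{n})_{j\geq1}$ with law $(\mu\ast\delta_{-\psi})^{\ast d/n}$;

ii) i.i.d. vectors $(u_{j}^{n})_{j\geq1}$, uniform on the unit sphere of $\Cd$;

iii) a Poisson process $N^{n}$ of rate $n$;

iv) a standard Brownian motion $B^{n}$ in $\Cd$.

\noindent Define L\'{e}vy processes in $\Cd$ by
\begin{align*}
X^{n}(t)&=\sqrt{|\psi|}\,B^{n}(t)+\sum_{j=1}^{N^{n}(t)}\sqrt{|\beta_{j}^{n}|}\,u_{j}^{n},\\
Y^{n}(t)&=\sign(\psi)\sqrt{|\psi|}\,B^{n}(t)+\sum_{j=1}^{N^{n}(t)}\sign(\beta_{j}^{n})\sqrt{|\beta_{j}^{n}|}\,u_{j}^{n}.
\end{align*}
On an extension of the probability space there are processes $\widetilde{M}^{n}\law[X^{n},Y^{n\ast}]$ such that
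\[
\sup_{s\leq t}\Vert\widetilde{M}^{n}(s)-M_{d}(s)\Vert\overset{\Pr}{\longrightarrow}0\qquad\text{for every }t\geq0.
\]
\end{theorem}

\begin{proof}
By (\ref{cov}), $[X^{n},Y^{n\ast}](t)=\psi t\mathrm{I}_{d}+\sum_{j\leq N^{n}(t)}\beta_{j}^{n}u_{j}^{n}u_{j}^{n\ast}$, a compound Poisson process with drift. Put $\eta_{0}(x)=d\,(\eta(x)-\ii\psi x)$, so that $\beta_{j}^{n}$ has Fourier transform $\ee^{\eta_{0}/n}$. The exponent of $[X^{n},Y^{n\ast}]$ is
\[
\Phi_{n}(\Theta)=\ii\psi\tr\Theta+\E\Big[n\big(\ee^{\eta_{0}(u^{\ast}\Theta u)/n}-1\big)\Big].
\]
Since $|\ee^{z}-1|\leq|z|$ for $\operatorname{Re}z\leq0$, the integrand has modulus at most $|\eta_{0}(u^{\ast}\Theta u)|\leq c(1+\Vert\Theta\Vert^{2})$. By dominated convergence,
\[
\Phi_{n}(\Theta)\longrightarrow\ii\psi\tr\Theta+\E\,\eta_{0}(u^{\ast}\Theta u)=d\,\E\,\eta(u^{\ast}\Theta u).
\]
This is the exponent (\ref{bgcd}) of $M_{d}$, and Proposition \ref{coupling} applies.
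\end{proof}

\begin{remark}
\label{correction}In \cite[Theorem 12]{DPR} the $\beta_{j}^{n}$ have law $\mu^{\ast1/n}$, and $\psi$ comes from the triplet of $\mu$. That is hypothesis (i) for the law $\mu^{\prime}=\mu^{\ast1/d}\ast\delta_{\psi}$. By Theorem \ref{general}, the processes defined there approximate the BGCD process of $\mu^{\prime}$. The original statement therefore holds exactly when $\mu^{\prime}=\mu$, and is then a case of Theorem \ref{general}. For example, it fails for the standard Gaussian law when $d\geq2$: the limiting trace at time one has variance $1$, whereas $\tr M_{d}(1)$ has variance $d$. It also fails for $\mu=\delta_{1}$ and $d=1$, where the limit is $2t$ and $M_{1}(t)=t$.
\end{remark}

\section{Concluding remarks}

\begin{enumerate}
\item The rank condition in Theorem \ref{sub} is necessary, since $\Delta[X]=\Delta X\,\Delta X^{\ast}$. An extension of the probability space is also necessary in general, as $L(t)=t\mathrm{I}_{d}$ on a one-point space shows. The construction in \cite{DPR} uses auxiliary randomness only for the Brownian part, while ours uses it for the jumps as well.

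\item For a unitary matrix $U$, replacing $(V,g)$ by $(UVU^{\ast},Ug)$ in (\ref{root}) replaces $x$ by $Ux$. The law of $M_{d}$ is invariant under unitary conjugation, so the process constructed for Corollary \ref{cor} (a) satisfies $UX\law X$. The representation thus keeps the symmetry of the ensemble.

\item The proofs of Theorems \ref{sub} and \ref{bdv} apply to real symmetric matrices, with $g$ and $B$ real, and give processes in $\mathbb{R}^{d}$. Formula (\ref{root}) then attaches a fair sign to each root, and (\ref{doob}) is the classical argument for summing a square summable sequence with random signs.
\end{enumerate}

\end{document}
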